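\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Imm}{\operatorname{Imm}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}

\title[Generic Injectivity of the SRNF]{Generic Injectivity of the Square Root Normal Field on Closed Surfaces, up to Translation and Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

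\begin{document}
\begin{abstract}
The square root normal field (SRNF) of a surface records its Gauss map and its area form. For every closed oriented surface we construct an open and dense set of smooth immersions into $\R^3$ within which the SRNF determines the immersion up to translation and point reflection. This set is invariant under reparametrizations and Euclidean motions. On it the inverse is locally Lipschitz in high Sobolev norms, with a loss of one derivative. If a real analytic sphere in this set has a regular normal direction that occurs only once, then its area measure alone determines its shape among the analytic members of the set. A family of analytic immersed tori with a common SRNF shows that injectivity fails without a genericity assumption.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
This article concerns the inversion problem for the square root normal field: do the Gauss map and the area form of a closed surface determine the surface? Our main result says that they do, up to translation and point reflection, within an open and dense set of smooth immersions of any genus. We begin by recalling where the problem comes from and what is known about it.

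\subsection*{Background:}
Let $M$ be a closed, connected, oriented surface with a fixed area form $dA_0$. An immersion $f:M\to\R^3$ has a unit normal $n_f$ and an area form $dA_f$, and its SRNF~\cite{jermyn} is
\[
q_f=\sqrt{dA_f/dA_0}\;n_f .
\]
Reparametrizations act on these fields by $L^2$-isometries, so surfaces can be registered and averaged in a Hilbert space. The results must then be converted back into surfaces. Laga, Xie, Jermyn and Srivastava~\cite{laga} found that numerical inversion recovers complicated closed shapes accurately. They left open whether $q_f$ determines $f$, a question which they trace to a problem of Arnold from 1990.

The positive results that we know of cover strictly convex surfaces, where the question reduces to Minkowski's uniqueness theorem~\cite{km}, and star-shaped surfaces with a prescribed radial parametrization~\cite{laga}. In the other direction, Klassen and Michor~\cite{km} used flat regions to build different closed surfaces with the same SRNF, and asked whether flat regions are needed. Bauer, Hartman and Klassen~\cite{bhk} identified the SRNF shape distance between piecewise linear surfaces with the Wasserstein--Fisher--Rao (WFR) distance between their area measures. The Lipschitz case followed in~\cite{hbk}. In particular, every immersed sphere is at distance zero from a convex surface. The authors of~\cite{bhk} ask for a description of the shapes with a given area measure, and expect this set to be infinite dimensional in general.

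The shape distance is an infimum over reparametrizations. These results therefore do not decide whether, for a typical surface, information is lost by the transform itself or only by taking the infimum. The difficulty is that the equation $q_f=q$ changes type with the sign of the Gauss curvature. Its solutions are not locally unique~\cite{km}, and its characteristics, the asymptotic lines, can have complicated dynamics.

\subsection*{Contributions:}
Our main result, Theorem~\ref{main}, provides an open dense set $\cU$ of smooth immersions, invariant under reparametrizations and Euclidean motions, such that
\[
f,g\in\cU,\quad q_f=q_g\quad\Longrightarrow\quad g=\pm f+c .
\]
The two surfaces need not be close to each other, but both must lie in $\cU$. The theorem also gives a local stability estimate. Example~\ref{tori} shows that genericity cannot be dropped, and answers the question of Klassen and Michor.

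We then return to the area measure. Let $f\in\cU$ be an analytic sphere whose Gauss map has a regular value with a single preimage. Theorem~\ref{analytic} shows that every analytic $g\in\cU$ at SRNF shape distance zero from $f$ is a reparametrization of $\pm f+c$. Thus the degeneracy found in~\cite{bhk} disappears on this class, which contains non-convex shapes.

The proof has two parts. In Section~\ref{flow} we show that for an open dense set of surfaces the frequency is unbounded along every characteristic. In Section~\ref{inj} we deduce that the range of the linearized SRNF map is then so small that it identifies the surface. If a whole open set of surfaces had second preimages, the two linearizations would have nested ranges, and this forces the two preimages to coincide.

This last idea is modeled on Connelly's proof of generic global rigidity for finite frameworks~\cite{connelly}. The dynamical argument follows Peixoto's scheme~\cite{peixoto,pdm}. Structural stability of asymptotic lines was studied by Garcia, Gutierrez and Sotomayor~\cite{ggs}. Our use of escape functions is close to the analysis of forced waves in~\cite{cdv,dz}.

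\section{Asymptotic lines and nontrapping surfaces}\label{flow}
In this section we introduce the flow that governs the linearized SRNF map, and show that it has no bounded orbits for an open dense set of surfaces. We fix a Riemannian metric on $M$ with area form $dA_0$, and give the space $\Imm$ of smooth immersions $M\to\R^3$ the $C^\infty$ topology.

\subsection{The asymptotic flow}
For $f\in\Imm$ let $K$ be the Gauss curvature and let $\II(V,W)=df(V)\cdot dn_f(W)$. For a covector $\xi$ define $V_\xi$ by $i_{V_\xi}dA_f=\xi$, and set
\[
p(\xi)=\II(V_\xi,V_\xi)\,\frac{dA_f}{dA_0},\qquad \Sigma=\{\xi\in T^*M\setminus0:\ p(\xi)=0\},\qquad Y=|\xi|^{-1}H_p,
\]
where $H_p$ is the Hamiltonian vector field. The flow $Y_t$ is complete, preserves $\Sigma$ and commutes with dilations. It induces a vector field $X$ on $S=\Sigma/\R_+$. The projection $\pi:S\to M$ maps the orbits of $X$ to asymptotic lines.

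\begin{definition}
An immersion is \emph{nontrapping} if $\sup_{t\in\R}|Y_t\xi|=\infty$ for every $\xi\in\Sigma$.
\end{definition}
A change of the background metric only reparametrizes the orbits in $\Sigma$, so it does not affect this property. The goal of this section is the following result.

\begin{theorem}\label{dense}
The nontrapping immersions form an open and dense subset of $\Imm$.
\end{theorem}

We first exclude some local degeneracies. At a given point write the surface as a graph $z=F(x,y)$ over its tangent plane. Let $\cG$ be the set of immersions for which, at every point and for every choice of orthonormal axes,
\begin{itemize}
\item[(G1)] $K=0$ implies $dK\ne0$;
\item[(G2)] $F_{xx}=F_{xy}=F_{xxx}=0$ implies $F_{yy}F_{xxxx}\neq3F_{xxy}^2$;
\item[(G3)] $F_{xx},F_{xxx},F_{xxxx},F_{xxxxx}$ do not all vanish.
\end{itemize}
Each condition excludes a closed set of jets of codimension at least three. So $\cG$ is open and dense by Thom's transversality theorem. By (G3), a surface in $\cG$ contains no straight segment.

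In graph coordinates $p$ is a nonvanishing multiple of
\[
F_{yy}\xi_1^2-2F_{xy}\xi_1\xi_2+F_{xx}\xi_2^2=\xi_2^2E,\qquad E=F_{xx}+2\tau F_{xy}+\tau^2F_{yy},\quad \tau=-\xi_1/\xi_2 ,
\]
and $X$ is a nonvanishing multiple of $E_\tau(\partial_x+\tau\partial_y)-(E_x+\tau E_y)\partial_\tau$. For $f\in\cG$ this gives the following picture.

By (G1), $dp\neq0$ on $\Sigma$. Hence $S$ is a closed oriented surface, possibly empty or disconnected, which varies smoothly with $f$. It has four sheets over $\{K<0\}$, and nonconstant orbits cross $\pi^{-1}\{K=0\}=\{E_\tau=0\}$ transversally. The involution $\iota(\xi)=-\xi$ preserves the orientation of $S$ and reverses $X$. It has no fixed points, so it maps no orbit to itself.

At a zero of $X$ choose the axes so that $\tau=0$. Then $F_{xx}=F_{xy}=F_{xxx}=0$, and $F_{yy}F_{xxy}\neq0$ by (G1). In the coordinates $(x,\tau)$ on $S$, the linearization of $X$ is a nonzero multiple of
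\[
\begin{pmatrix}2F_{xxy}&2F_{yy}\\-F_{xxxx}&-3F_{xxy}\end{pmatrix}.
\]
Its trace is nonzero, and so is its determinant by (G2). Thus all zeros are hyperbolic.

Finally, $Y$ preserves the measure $|\xi|\,\delta(p)\,dx\,d\xi$ on $\Sigma$. This measure is homogeneous of degree one, so it is the product of $d|\xi|$ and a smooth area measure on $S$. With respect to the latter,
\begin{equation}\label{jac}
|Y_t\xi|\cdot\operatorname{Jac}X_t=|\xi| .
\end{equation}

\subsection{Escape functions}
An \emph{escape function} of degree $r$ is a smooth real function $a$ on $T^*M\setminus0$, positively homogeneous of degree $r$, with $H_pa>0$ on $\Sigma$. The construction below adapts those of Ma\~n\'e~\cite{mane} and Lewowicz~\cite{lewowicz}.

\begin{lemma}\label{escape}
Let $r\ge1$. An immersion is nontrapping if and only if it has an escape function of degree $r$. If it is nontrapping and lies in $\cG$, then for every $\xi$ in a dense subset of $\Sigma$ this function can be chosen to vanish at $\xi$.
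\end{lemma}
\begin{proof}
An escape function satisfies $Ya\ge c|\xi|^r\ge c'|a|$ on $\Sigma$. Along each orbit $a$ is therefore nonzero somewhere, and $|a|$ grows exponentially in one time direction. So the orbit is unbounded.

Conversely, let $f$ be nontrapping. By compactness there is $T_0$ such that every $\xi\in\Sigma$ satisfies $|Y_t\xi|>2|\xi|$ for some $|t|\le T_0$. Iterating gives an unbounded sequence of times with $t_0=0$, $|t_{j+1}-t_j|\le T_0$ and $|Y_{t_j}\xi|\ge2^j|\xi|$. The first $j$ with $|t_j|\ge T$ is at least $T/T_0$. Hence $\max_\pm|Y_{\pm T}\xi|\ge c\,2^{T/T_0}|\xi|\ge3|\xi|$ for a large $T$ independent of $\xi$. Then
\[
a(\xi)=\int_0^T\big(|Y_t\xi|^r-|Y_{-t}\xi|^r\big)\,dt
\]
satisfies $Ya=|Y_T\xi|^r+|Y_{-T}\xi|^r-2|\xi|^r>0$ on $\Sigma$.

If $a(Y_t\xi)=0$ for some $t$, then $a\circ Y_t$ is an escape function vanishing at $\xi$. Otherwise $a$ has one sign along the orbit, say negative. Then $\int_0^\infty|Y_t\xi|^r\,dt<\infty$, and so $|Y_t\xi|\to0$ as $t\to\infty$. The invariant measure of $\{|\xi|\le\epsilon\}$ is $O(\epsilon)$. By Fatou's lemma, such covectors form a null set.
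\end{proof}

\subsection{Local perturbations}
A local change of the surface affects both families of asymptotic lines. We now show that the two effects can be controlled simultaneously.

Let $f\in\cG$, and let $(u,v)$ be asymptotic coordinates near a square $Q=[0,1]^2\subset\{K<0\}$. We take $Q$ small enough that a constant vector $e$ is transverse to $f$ on it. Write
\[
f_{uu}=a_1f_u+b_1f_v,\quad f_{vv}=a_2f_v+b_2f_u,\quad \Delta=\det(f_u,f_v,f_{uv}),\quad \omega=\det(f_u,f_v,e)/\Delta .
\]
Since there are no straight segments, $b_1$ does not vanish identically on any $u$-segment, nor does $b_2$ on any $v$-segment.

For a smooth function $\theta$ supported in $Q$ put $\psi=\theta/\omega$ and $f_t=f+t\psi e$. For small $t$, the two families of asymptotic lines of $f_t$ cross $Q$ with holonomy maps $\ell^1_t(v)$ and $\ell^2_t(u)$. Regard the surface as a graph in the direction $e$, and let $\nabla$ be the flat connection of the base plane. The asymptotic directions of $f_t$ are the null directions of $2\omega^{-1}du\,dv+t\nabla^2\psi$. So the first family solves
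\begin{equation}\label{ode}
\frac{dv}{du}=-\frac t2\,\omega\,(\psi_{uu}-a_1\psi_u-b_1\psi_v)+O\big(t^2|\nabla^2\psi|^2\big).
\end{equation}
From $\Delta_u=2a_1\Delta$ and $\Delta_v=2a_2\Delta$ we obtain
\[
\omega_u+a_1\omega=\det(f_u,f_{uv},e)/\Delta,\qquad \omega_v+a_2\omega=\det(f_{uv},f_v,e)/\Delta .
\]
Differentiating the first identity and using the second gives $(\omega_u+a_1\omega)_u=b_{1,v}\omega-b_1\omega_v$. Integration by parts in \eqref{ode} now shows that $\partial_t\ell^i_t|_{t=0}=\cM_i\theta$, where
\begin{equation}\label{melnikov}
\cM_1\theta(v)=\frac12\int_0^1(b_1\theta_v-b_{1,v}\theta)\,du,\qquad
\cM_2\theta(u)=\frac12\int_0^1(b_2\theta_u-b_{2,u}\theta)\,dv .
\end{equation}

By a \emph{connection} we mean an orbit joining two saddles, possibly the same one. An \emph{arc} is a compact piece of an orbit, a piece of a separatrix ending at its saddle, or a connection. Over a small coordinate square in $\{K<0\}$, an arc projects to finitely many coordinate segments. Hence, if $Z$ is a finite union of arcs, any nonconstant orbit segment disjoint from $Z\cup\iota Z$ contains a point over $\{K<0\}\setminus\pi(Z)$.

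In particular, on a closed orbit or a connection $\sigma$ we can choose a point $(u_0,v_0)$ with $b_1\ne0$ over which $\sigma$ passes only once. We can also avoid the projections of all connections other than $\sigma$ and $\iota\sigma$. Let $\chi\geq0$ be a small bump function at this point. Taking $\theta=\pm\chi\cdot(v-v_0)$ displaces $\sigma$ to either side with nonzero speed. We call this a \emph{shift}. A shift of $\sigma$ to the left also shifts $\iota\sigma$ to the left. Taking $\theta=\chi\cdot(v-v_0)^2$ keeps $\sigma$ and changes the derivative of its holonomy. So every closed orbit can be made hyperbolic.

\begin{lemma}\label{ks}
For $f$ in a residual subset of $\cG$, the field $X$ is Kupka--Smale: it has no connections, and all its closed orbits are hyperbolic.
\end{lemma}
\begin{proof}
Fix $T$. The closed orbits of period at most $T$ form a compact set. So finitely many shifts generate a family of surfaces in which the nearby fixed point equations are transverse. By Sard's theorem, for almost every small parameter all closed orbits of period at most $T$ are hyperbolic. Similarly, shifts break the finitely many connections that pass between fixed local separatrices in time at most $T$. Both conclusions are open conditions, and we intersect over $T\in\mathbb N$.
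\end{proof}

To remove recurrence we need a perturbation that pushes \emph{every} orbit over $Q$ to the same side. The obstruction is the adjoint equation of \eqref{melnikov},
\begin{equation}\label{applic}
b_1m_1'+2b_{1,v}m_1+b_2m_2'+2b_{2,u}m_2=0,\qquad m_1=m_1(v),\quad m_2=m_2(u).
\end{equation}
This equation appears in the classical theory of projectively applicable surfaces~\cite{cartan}. We call $f$ \emph{non-applicable} on an open set $\Omega$ if \eqref{applic} has no nonzero smooth solution on any asymptotic coordinate square in $\Omega\cap\{K<0\}$.

\begin{lemma}\label{nonapp}
Let $Z\subset M$ be compact. Among the immersions that agree with a given one to infinite order on $Z$, those that are non-applicable on $M\setminus Z$ form a residual set.
\end{lemma}
\begin{proof}
Consider a point where a solution $(m_1,m_2)$ is nonzero. Write the surface as a graph of $F(x,y)$ over a coordinate plane, and view $u,v$ as functions of $(x,y)$. Differentiating $D^2F(\partial_u,\partial_u)=0$ gives
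\[
b_1=-\frac{D^3F(\partial_u,\partial_u,\partial_u)}{2D^2F(\partial_u,\partial_v)},
\]
and similarly for $b_2$. Thus \eqref{applic} expresses
\[
m_1D^4F(\partial_u,\partial_u,\partial_u,\partial_v)+m_2D^4F(\partial_u,\partial_v,\partial_v,\partial_v)
\]
through the $3$-jet of $F$, the $2$-jets of $u,v$ and the $1$-jets of $m_1,m_2$. The coefficient of $\partial_y^4F$ is $y_uy_v(m_1y_u^2+m_2y_v^2)$. This is a nonzero quartic in $dy$, so it is nonzero for one of five fixed choices of axes. We can then solve for $\partial_y^4F$. We can also express $u_y$ and $v_y$ through $u_x$, $v_x$ and $D^2F$.

Now differentiate these three equations repeatedly. By induction, the $k$-jet of $F$ is given by one of finitely many smooth functions of at most $8(k+1)$ numbers. These are the Taylor coefficients of $m_1,m_2$, and those of $F,F_y,F_{yy},F_{yyy},u,v$ in the variable $x$. Fix $k$ with $(k+1)(k+2)/2>8(k+1)+2$. The jets so obtained form a $\sigma$-compact set $\mathcal B$. By the dimension count, for any $F$ and almost every polynomial $F_1$ of degree at most $k$, no $k$-jet of $F+F_1$ lies in $\mathcal B$.

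After cutting off $F_1$, we see that avoiding a compact part of $\mathcal B$ over a closed disc in $M\setminus Z$ is a dense condition. It is also open, and countably many such conditions suffice.
\end{proof}

\begin{lemma}\label{twist}
Let $f\in\cG$ be non-applicable near $Q$, and let $\epsilon_1,\epsilon_2\in\{\pm1\}$. There is a smooth $\theta$ supported in $Q$ such that $\epsilon_i\,t\,(\ell^i_t(w)-w)>0$ for $i=1,2$, all $0<w<1$ and all small $t\ne0$.
\end{lemma}
\begin{proof}
Near the edge $v=0$ use $\chi(u)e^{-1/v}$, cut off in $v$, where $\chi\in C_c^\infty(0,1)$ satisfies $\epsilon_1\int b_1(u,0)\chi\,du>0$. Applying $\epsilon_1\cM_1$ to it gives $(c+O(v))v^{-2}e^{-1/v}$ with $c>0$. Treat the other three edges in the same way, and let $\theta_0$ be the sum. For some $I=(\delta,1-\delta)$ we then have $\epsilon_i\cM_i\theta_0>0$ on $(0,1)\setminus I$.

The map $(\cM_1,\cM_2):C_c^\infty(I^2)\to C_0(I)^2$ has dense range. Indeed, a pair of measures annihilating the range solves \eqref{applic} in the sense of distributions. Integrate this equation against a test function $\chi(u)$ with $\int b_1(u,v_0)\chi\,du\ne0$. The result is a regular ordinary differential equation for $m_1$ near $v_0$, with smooth right-hand side. So $m_1$ is smooth, and likewise $m_2$. Hence both vanish. We can therefore add an element of $C_c^\infty(I^2)$ to $\theta_0$ and obtain $\theta$ with $\epsilon_i\cM_i\theta>0$ on all of $(0,1)$.

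This proves the assertion for $w$ in any compact subinterval. Near $v=0$, the derivatives of $\psi$ of order at most three are $O(\kappa(v))$, where $\kappa(v)=v^{-6}e^{-1/v}$. The function $\kappa$ changes by a bounded factor on $[v-v^2,v+v^2]$. So \eqref{ode} gives
\[
\ell^1_t(v)-v=t\cM_1\theta(v)+O\big(t^2\kappa(v)^2\big),
\]
and the first term dominates uniformly. The other edges are handled in the same way.
\end{proof}

Since $\iota$ preserves orientation, the signs can be chosen so that, on all four sheets over $Q$, orbits are pushed to the left for $t>0$ and to the right for $t<0$. We call such a family $f_t$ a \emph{twist}.

\subsection{Density of nontrapping surfaces}
With shifts and twists available, we can adapt Peixoto's argument.

\begin{proof}[Proof of Theorem~\ref{dense}]
Openness follows from Lemma~\ref{escape}. For density, let $\cV\subset\cG$ be open and nonempty. We take it small enough that the surfaces $S$ and the zeros of $X$ can be identified throughout $\cV$.

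An \emph{attractor} will mean a sink or a hyperbolic attracting closed orbit, and a \emph{repeller} is defined by reversing time. An unstable separatrix is \emph{captured} if it tends to an attractor, and a stable one if it comes from a repeller. Let $\Lambda\subset H_1(S;\R)$ be the span of the hyperbolic closed orbits. Both $\dim\Lambda$ and the number of captured separatrices are bounded and lower semicontinuous. After shrinking $\cV$, the set of captured separatrices is constant, and $\Lambda$ is spanned by hyperbolic closed orbits $c_1,\dots,c_l$ that persist throughout $\cV$.

Every closed orbit can be made hyperbolic, so its class lies in $\Lambda$. A closed orbit that meets a closed transversal has nonzero intersection number with it. Hence, throughout $\cV$,
\begin{equation}\label{star}
\text{a closed transversal disjoint from $c_1,\dots,c_l$ meets no closed orbit.}
\end{equation}
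Call a point of the forward limit set $\omega(\sigma)$ of an orbit $\sigma$ \emph{exceptional} if it is not a zero, is not periodic and does not lie on a connection.

\begin{claim}\label{bands}
Let $z\in\omega(\sigma)$ be exceptional. Then some closed transversal $C$, disjoint from the $c_i$, meets the orbit of $z$. Let $Z$ be the union of the zeros, the connections, and the arcs of separatrices from their saddles to their nearest crossings of $C$, where these exist. The domain of the first return map $\Pi:D\to D'$ of $C$ has finitely many components. The return arcs starting in each component fill a band whose boundary lies in $C\cup Z$. Points of $\partial D$ lie on stable arcs of $Z$, and points of $\partial D'$ lie on unstable ones.
\end{claim}
\noindent\emph{Proof of Claim~\ref{bands}:}
The set $\omega(\sigma)$ contains no attractor or repeller. As $z$ is not on a connection, one of its two limit sets contains a regular point. So its orbit repeatedly crosses a short transversal disjoint from the $c_i$. Close up the arc between two consecutive crossings along this transversal. Since $S$ is oriented, a small tilt of the resulting loop gives $C$.

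Let $B$ be the band over a component $I\ne C$ of $D$, and let $J$ be a compact transversal segment disjoint from $C$. A component of $J\cap B$ that contains no endpoint of $J$ projects monotonically onto all of $I$. It therefore meets one fixed return arc, and that arc crosses $J$ finitely often. So $J\cap B$ has finitely many components. It follows that $J\cap\partial B$ is finite, and that the arcs in $B$ cross $J$ a bounded number of times.

Consequently, a half-orbit in $\partial B$ that avoids $C$ is not periodic and has no regular limit point. It tends to a zero, which is a saddle because nearby orbits reach $C$. This applies in particular to the endpoints of $I$. There are finitely many separatrices, and the claim follows.

\begin{claim}\label{closing}
Suppose in addition that $f$ is non-applicable away from the projections of its zeros and connections.
\begin{enumerate}
\item Some regular point $w\in\omega(\sigma)$ is a limit of points on stable separatrices of surfaces that converge to $f$.
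\item If $\sigma$ is an unstable separatrix, then there are arbitrarily small perturbations of $f$ with more connections than $f$.
\end{enumerate}
\end{claim}
\noindent\emph{Proof of Claim~\ref{closing}:}
Choose $z'$ on the orbit of $z$ over $\{K<0\}\setminus\pi(Z)$. After moving $C$ slightly along the flow, it misses the four points over $\pi(z')$. Each of these points is inside a band or outside the closure of all bands. The point $z'$ is inside a band, because $\sigma$ crosses $C$ infinitely often. Let $w\in D'$ be the end of its return arc.

Apply a twist $f_t$ in a small square about $\pi(z')$. It leaves $Z$ and the bands unchanged. The return map on $D$ becomes $\Pi_t=k_t\circ\Pi$, where $k_t$ is a diffeomorphism of $C$ supported in $D'$. Orient $C$ to the left of $X$, and use lifts to $\R$ that are continuous in $t$. Then $k_t\ge\mathrm{id}$ and $k_t(w)>w$ for $t>0$, with the reverse inequalities for $t<0$. By induction, for $t>0$ the forward iterates of a point lie weakly above their values at $t=0$, and the backward iterates weakly below, as long as they are defined on $[0,t]$.

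Fix a small $t_0>0$, and let $x_0,x_1,\dots$ be successive crossings of $\sigma$ with $C$. Choose $i<j$ with $x_i$ and $x_j$ so close to $w$ that $k_{-t_0}(x_j)<x_i<k_{t_0}(x_j)$. Assume that $x_j<x_i$; in the other case use negative $t$. If $\Pi_t^{j-i}(x_i)$ were defined on all of $[0,t_0]$, it would move from $x_j$ past $x_i$. This would give a closed orbit, contrary to \eqref{star}. So at a first time $t_1\in(0,t_0]$ some iterate $y=\Pi_{t_1}^m(x_i)$ lies in $\partial D$. Then $x_i$ is on a stable separatrix of $f_{t_1}$, which proves (1).

For (2), let $x_0$ be the first crossing of $\sigma$. All connections of $f$ persist for $f_t$. Suppose that no new one appears for $t\in[0,t_0]$. Then $x(t)=\Pi_t^i(x_0)$ is defined on $[0,t_1]$, since an iterate reaching $\partial D$ would turn $\sigma$ into a connection. Likewise $y(t)=\Pi_t^{-m}(y)$ remains defined as $t$ decreases from $t_1$ to $0$. Otherwise the separatrix through $y$ would become a connection with fewer crossings of $C$ than it has at $t_1$, and hence a new one. Now
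\[
x(0)=x_i=y(t_1)\le y(0),\qquad x(t_1)\ge x_i=y(t_1).
\]
So $x(t)=y(t)$ for some $t$, and $\sigma$ does become a connection. This contradiction proves (2).

\begin{claim}\label{captured}
Every separatrix is captured.
\end{claim}
\noindent\emph{Proof of Claim~\ref{captured}:}
For a Kupka--Smale surface in $\cV$, every uncaptured separatrix $\sigma$ has an exceptional limit point. By Claim~\ref{bands} and the symmetry $\iota$, it crosses a closed transversal $C_\sigma$ disjoint from the $c_i$. Shrink $\cV$ so that this holds throughout $\cV$.

Now no surface in $\cV$ has a cycle of connections that always turns left, or always turns right. To see this, take a transversal $[0,x]$ on the turning side of a connection $\sigma$ in such a cycle. Let $\Pi$ be its return map. The returning orbits cross $C_\sigma$, so $\Pi(x)\ne x$ by \eqref{star}. Reversing time if necessary, we have $\Pi(x)<x$. A small shift of $\sigma$ to this side gives $\Pi(0)>0$ and keeps $\Pi(x)<x$. The resulting fixed point contradicts \eqref{star}.

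Choose $f\in\cV$ with the largest number of connections. By Lemma~\ref{nonapp} we may assume that it satisfies the non-applicability hypothesis of Claim~\ref{closing}. Suppose that some separatrix $\sigma$ is uncaptured. Using $\iota$, we may take it to be unstable. We examine $\omega(\sigma)$.

It contains no exceptional point, by Claim~\ref{closing}(2) and maximality.

It contains no closed orbit. Otherwise $\sigma$ spirals onto that orbit from one side, through a transversal $(0,x)$ with $\Pi(x)<x$. A shift gives $\Pi(0)>0$ as well. These conditions persist for a nearby Kupka--Smale surface, for which $\sigma$ is then captured.

It contains no connection. If $\sigma$ accumulates on a connection from the left, say, then it accumulates from the left on the separatrix that follows it on the left. By the two previous cases this is again a connection. Continuing gives an excluded cycle.

Thus every uncaptured unstable separatrix $\sigma$ is a connection. Both unstable separatrices at its end are uncaptured, since otherwise a shift would make $\sigma$ follow one of them to an attractor. Turning left repeatedly, we again find an excluded cycle. This proves the claim.

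\smallskip
To finish, take $f\in\cV$ which is Kupka--Smale and non-applicable on $M$. Suppose that some $\omega(\sigma)$ has an exceptional point. Each stable separatrix comes from a repeller. Under small perturbations it therefore stays in the union of a small neighborhood of a fixed arc and a fixed compact part of the basin of that repeller. So the point $w$ of Claim~\ref{closing}(1) lies in the basin of a repeller. That repeller would belong to $\omega(\sigma)$, which is impossible.

Hence every forward limit set is a zero or a closed orbit. By the symmetry $\iota$, so is every backward limit set. As there are no connections, each orbit is a zero, is closed, tends to an attractor or comes from a repeller. The closed orbits are hyperbolic and the zeros have nonzero trace. So in every case $\operatorname{Jac}X_t\to0$ in one time direction, and $f$ is nontrapping by \eqref{jac}.
\end{proof}

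\section{Injectivity of the SRNF map}\label{inj}
In this section we prove the main theorem and apply it to the SRNF shape distance. We write $\|\cdot\|_s$ for the norm of $H^s(M)$.

\subsection{The main result}
Let $\mathbf G$ be the group generated by the orientation preserving diffeomorphisms of $M$ and the isometries of $\R^3$, acting on $\Imm$ by composition.

\begin{theorem}\label{main}
Let $M$ be a closed, connected, oriented surface. There is an open, dense, $\mathbf G$-invariant set $\cU\subset\Imm$ with the following properties.
\begin{enumerate}
\item If $f,g\in\cU$ and $q_f=q_g$, then $g=f+c$ or $g=-f+c$ for some $c\in\R^3$.
\item For every $f\in\cU$ and every integer $s\ge4$ there is a constant $C$ such that, for all $f_1,f_2$ in a neighborhood of $f$ in $\Imm$,
\[
\min_{c\in\R^3}\|f_1-f_2-c\|_s\le C\|q_{f_1}-q_{f_2}\|_{s+1}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The sign in (1) is unavoidable, because $q_{-f}=q_f$. It disappears if both surfaces are embedded with outward normals. By invariance, (1) also holds on shape space: if $f,g\in\cU$ and $q_f=q_{g\circ\gamma}$ for a smooth reparametrization $\gamma$, then $g\circ\gamma=\pm f+c$.
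\end{remark}

It is convenient to replace the SRNF by a quadratic map. Set
\[
[f,g]=\tfrac12(f_x\times g_y+g_x\times f_y)\,dx\wedge dy,\qquad N_f=[f,f],\qquad L_fh=2[f,h].
\]
Then $N_f=n_f\,dA_f=|q_f|q_f\,dA_0$ carries the same information as $q_f$, and $L_f$ is its linearization. We have
\begin{equation}\label{polar}
N_f-N_g=L_{(f+g)/2}(f-g).
\end{equation}
By Stokes' theorem, $\int_Mf\cdot[g,h]$ is symmetric in all three arguments. These identities are familiar from the theory of bendings, where $L_fh=0$ is the equation of a rotation field; see~\cite[Chapter 12]{spivak}.

\begin{example}\label{tori}
For $c>1$ let
\[
f_c(x,y)=(r\cos y,\ r\sin y,\ z),\qquad r(x)=\sqrt{c+\sin2x},\qquad z(x)=\int_0^x\frac{\cos t}{r(t)}\,dt .
\]
The integrand changes sign under $t\mapsto t+\pi$, so $z$ is $2\pi$-periodic. We find
\[
\partial_xf_c\times\partial_yf_c=(-\cos x\cos y,\ -\cos x\sin y,\ \cos2x).
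\]
This vector never vanishes and does not depend on $c$. So the $f_c$ are analytic immersed tori without flat regions, all with the same SRNF. They are pairwise non-congruent, since the largest distance from the axis is $\sqrt{c+1}$. This answers the question in~\cite[Section 3.4]{km}.
\end{example}

\subsection{The linearized problem}
We use two scalar forms of the linearized equation. The first is local. If $f=(x,y,F)$ is a graph, then $L_fh=0$ says that $\partial_xh_1+\partial_yh_2=0$ and $dh_3=F_x\,dh_1+F_y\,dh_2$. So locally $(h_1,h_2)=(\zeta_y,-\zeta_x)$, where
\begin{equation}\label{zeta}
F_{yy}\zeta_{xx}-2F_{xy}\zeta_{xy}+F_{xx}\zeta_{yy}=0 .
\end{equation}

The second is global. Write $h=df(V)+u\,n_f$ and $\alpha=i_VdA_f$. Define $T\alpha=\II(V,\cdot)$, and let $H$ be the trace of $\II$. The variation formulas for the normal and the area form read
\begin{equation}\label{system}
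\Phi:=\frac{L_fh}{dA_f}\cdot df=T\alpha-du,\qquad n_f\cdot L_fh=d\alpha+uH\,dA_f .
\end{equation}
Decompose $\alpha=d\varphi+\alpha'$, where $\varphi$ has mean zero and $\alpha'$ is coclosed for the background metric. Then
\begin{equation}\label{scalar}
P\varphi:=\frac{d(T\,d\varphi)}{dA_0}=\frac{d\Phi-d(T\alpha')}{dA_0}.
\end{equation}
Since $\int\tilde\varphi\,P\varphi\,dA_0=\int\II(V_{d\varphi},V_{d\tilde\varphi})\,dA_f$, the operator $P$ is symmetric and has principal symbol $p$. For $s\geq1$, the first equation in \eqref{system} controls $u$, and the second then controls $\alpha'$:
\begin{equation}\label{elliptic}
\|u\|_s+\|\alpha'\|_{s+1}\le C\big(\|L_fh\|_s+\|h\|_{s-1}\big).
\end{equation}

Now let $f$ be nontrapping, and let $a$ be an escape function of degree $2s+1$. Choose a symmetric pseudodifferential operator $A$ with principal symbol $a$. The commutator $i[P,A]$ has principal symbol $H_pa$. For large $C$, the symbol $H_pa+Cp^2|\xi|^{2s-2}$ is positive on $T^*M\setminus0$. G\aa rding's inequality gives
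\[
c\|\varphi\|_{s+1}^2\le\langle i[P,A]\varphi,\varphi\rangle+C\|P\varphi\|^2_{s-1}+C\|\varphi\|_0^2 .
\]
The first term on the right is at most $2|\langle AP\varphi,\varphi\rangle|$. Therefore
\begin{equation}\label{comm}
\|\varphi\|_{s+1}\le C\big(\|AP\varphi\|_{-s-1}+\|P\varphi\|_{s-1}+\|\varphi\|_0\big)\le C'\big(\|P\varphi\|_s+\|\varphi\|_0\big).
\end{equation}
By Friedrichs' lemma this extends from smooth functions to all $\varphi\in H^{s+1}$ with $P\varphi\in H^s$. Combining \eqref{scalar}--\eqref{comm} and interpolating, we get
\begin{equation}\label{apriori}
\|h\|_s\le C\big(\|L_fh\|_{s+1}+\|h\|_0\big)\qquad\text{whenever }h\in H^s,\ L_fh\in H^{s+1}.
\end{equation}
For fixed $A$, the quadratic form in G\aa rding's inequality depends continuously on $f\in\Imm$ as a bounded form on $H^{s+1}$. So the constant in \eqref{apriori} is uniform near $f$.

Let $\cO$ be the set of nontrapping $f\in\cG$ for which the kernel of $L_f$ in $H^4$ consists of the constants.

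\begin{proposition}\label{linear}
The set $\cO$ is open, dense and $\mathbf G$-invariant. If $f\in\cO$ and $s\ge4$, then
\begin{equation}\label{stable}
\|h\|_s\le C\|L_{f'}h\|_{s+1}
\end{equation}
for all $f'$ near $f$ and all $h\in H^s$ of mean zero with $L_{f'}h\in H^{s+1}$.
\end{proposition}
\begin{proof}
Invariance is clear. If \eqref{stable} failed along a sequence $f_j\to f$, then \eqref{apriori} and Rellich's theorem would give a nonzero element of $\ker L_f$ of mean zero. This proves \eqref{stable}, and hence openness.

For density we use a perturbation argument in the spirit of~\cite{uhlenbeck}. By Theorem~\ref{dense}, it suffices to consider an open set of nontrapping surfaces in $\cG$. There the kernels in $H^4$ are finite dimensional by \eqref{apriori}. Choose $f$ for which the dimension is smallest, and let $w$ be a smooth variation. By \eqref{apriori}, $L^2$-orthonormal bases of $\ker L_{f+t_jw}$ converge in $H^3$, along some sequence of nonzero $t_j\to0$, to an orthonormal system in $\ker L_f$. By minimality this system is a basis. So each $h\in\ker L_f$ is a limit of elements $h_j\in\ker L_{f+t_jw}$. By symmetry,
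\[
0=\int h\cdot[f+t_jw,h_j]=\int h_j\cdot[f,h]+t_j\int w\cdot[h,h_j]=t_j\int w\cdot[h,h_j].
\]
Hence $\int w\cdot[h,h]=0$ for every $w$, that is, $[h,h]=0$.

In graph coordinates this gives $\det D^2\zeta=0$, with $\zeta\in C^3$. Suppose that $D^2\zeta\ne0$ somewhere. The graph of $\zeta$ is developable there, so the integral curves of $\ker D^2\zeta$ are straight segments. By \eqref{zeta}, $F$ is affine along them, which contradicts (G3). Thus $D^2\zeta=0$ and $h$ is constant.
\end{proof}

\subsection{The range of the linearization determines the surface}
The next result is the step from local to global uniqueness. It compares two surfaces that need not be close.

\begin{proposition}\label{range}
Let $f\in\Imm$ and $g\in\cO$ satisfy $N_f=N_g$. Suppose that for every smooth $w$ there is $h\in H^4$ with $L_gh=L_fw$. Then $g=\pm f+c$.
\end{proposition}
\begin{proof}
The two surfaces have the same normal $n$, the same area form, and hence the same curvature $K$. So $dg=df\circ B$ for an endomorphism $B$ of $TM$ with $\det B=1$, and $\II_g=\II_f(B\,\cdot,\cdot)$. If $K>0$ everywhere, both surfaces are convex by Hadamard's theorem. After changing signs so that $n$ points outward, Minkowski's uniqueness theorem gives the conclusion. By (G1) we may therefore assume that $K$ changes sign.

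\smallskip
\noindent\textbf{Step 1 (negative curvature).}
Put $s=4$, and form $P$, $\Sigma$ and $\Phi$ using $g$. Let $\xi\in\Sigma$ lie over $\{K<0\}$, and suppose that an escape function $a$ of degree $2s+1$ vanishes at $\xi$. Such covectors are dense by Lemma~\ref{escape}. Choose asymptotic coordinates $(x,y)$ for $g$ with $dy=\xi$ at the origin. Let $\chi_0\ge0$ be a bump function with small support and $\chi_0(0)=1$. For small $\delta>0$ set
\[
\chi=\chi_0(x/\delta)\chi_0(y/\delta),\qquad \tilde\chi=\chi_0(x)\chi_0(y/\delta),\qquad w_\lambda=u_\lambda n,\quad u_\lambda=\lambda^{-1}\chi e^{i\lambda y}.
\]
We let $\lambda\to\infty$ with $\delta$ fixed. Constants called $C$ do not depend on $\delta$.

Let $h_\lambda$ be the solution of $L_gh_\lambda=L_fw_\lambda$ of mean zero. We have $\|L_fw_\lambda\|_j=O(\lambda^j)$ for $j\geq0$, so $\|h_\lambda\|_s=O(\lambda^{s+1})$ by \eqref{stable}. Every weak limit of $\lambda^{-s-1}h_\lambda$ lies in $\ker L_g$ and has mean zero, so it vanishes. Hence $\|h_\lambda\|_{s-1}=o(\lambda^{s+1})$.

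By \eqref{system} for $f$, we have $\Phi=-du_\lambda\circ B$. Let $\varphi_\lambda$ be the potential associated with $h_\lambda$. Then \eqref{scalar} and \eqref{elliptic} give
\begin{equation}\label{source}
P\varphi_\lambda=\lambda b\chi e^{i\lambda y}+r_\lambda,\qquad b=\frac{dy\wedge(dy\circ B)}{dA_0},\qquad \|r_\lambda\|_s=o(\lambda^{s+1}).
\end{equation}
Insert this into the first inequality of \eqref{comm}. To leading order, $A$ multiplies the oscillating term by $\lambda^{2s+1}a(dy)$. On the support of $\chi$ we have $|a(dy)|\le C\delta$, because $a(\xi)=0$. Also $\|\chi\|_0\le C\delta$, and all remaining terms are $o(\lambda^{s+1})$. Thus
\[
\limsup_{\lambda\to\infty}\lambda^{-s-1}\|\varphi_\lambda\|_{s+1}\le C\delta^2 .
\]
The principal part of $P$ is a multiple of $\partial_x\partial_y$. So the term of order $\lambda$ in $P(\tilde\chi e^{i\lambda y})$ involves only $\tilde\chi$ and $\tilde\chi_x$, and
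\[
\limsup_{\lambda\to\infty}\lambda^{s}\|P(\tilde\chi e^{i\lambda y})\|_{-s-1}\le C\delta^{1/2}.
\]
Now pair \eqref{source} with $\lambda^{-1}\tilde\chi e^{i\lambda y}$. The contribution of $r_\lambda$ tends to zero. The symmetry of $P$ and the last two estimates yield
\[
\Big|\int b\chi\tilde\chi\,dA_0\Big|\le C\delta^{5/2}.
\]
Dividing by $\delta^2$ and letting $\delta\to0$, we find $b(0)=0$. This means that $B$ preserves the line $\ker\xi$.

By continuity, both asymptotic directions of $g$ are eigendirections of $B$ throughout $\{K<0\}$. Let $\beta_1,\beta_2$ be the eigenvalues. The symmetry of $\II_g$ gives
\[
\beta_1\II_f(\partial_x,\partial_y)=\II_g(\partial_x,\partial_y)=\beta_2\II_f(\partial_x,\partial_y),
\]
and the middle term is nonzero. Hence $B=\pm\mathrm{Id}$ on each component of $\{K<0\}$.

\smallskip
\noindent\textbf{Step 2 (positive curvature).}
We use the following case of H\"ormander's uniqueness theorem~\cite[Theorem 28.3.4]{hormander}. Consider a second order equation with smooth coefficients and real principal symbol $p$. Suppose that at a point where a smooth function $\rho$ vanishes, $p(d\rho)\ne0$, and $H_p^2\rho>0$ at all nonzero covectors with $p=H_p\rho=0$. Then a smooth solution that vanishes on $\{\rho>0\}$ vanishes near that point.

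Let $\Omega$ be a component of $\{K>0\}$. Its boundary contains a point that is not the projection of one of the finitely many zeros of $X$. In graph coordinates at this point, $F_{xx}=F_{xy}=0$ and $F_{yy}F_{xxx}\ne0$. Replacing $f$ by $-f$ if necessary, we have $B=\mathrm{Id}$ on the negatively curved side.

On $\Omega$ both second fundamental forms are definite. So the eigenvalues of $B$ are real there, and by continuity they are positive. Thus $m=(f+g)/2$ is an immersion on $\Omega$ and near our point, and its curvature has the sign of $K$. By \eqref{polar}, $L_m(f-g)=0$. After a translation, the corresponding solution $\zeta$ of \eqref{zeta} for $m$ vanishes on $\{K<0\}$.

Take $\rho=-K$, and let $p$ be the symbol of \eqref{zeta}. At our point $m$ and $g$ have the same jets, $K_x=F_{yy}F_{xxx}$, and $p=F_{yy}\xi_1^2$. So $p(d\rho)\ne0$. At a covector with $\xi_1=0$, Hamilton's equations give $\dot x=\dot y=\ddot y=0$ and $\ddot x=-2F_{yy}F_{xxx}\xi_2^2$. Therefore
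\[
H_p^2\rho=2F_{yy}^2F_{xxx}^2\,\xi_2^2>0 .
\]
Hence $\zeta=0$ near the point, and $f-g$ is constant on an open part of $\Omega$. On $\Omega$ equation \eqref{zeta} is elliptic, so unique continuation gives $B=\mathrm{Id}$ on all of $\Omega$.

We have shown that $B=\pm\mathrm{Id}$ on the dense set $\{K\ne0\}$. Since $B$ is continuous and $M$ is connected, the sign is constant.
\end{proof}

\subsection{Construction of the open dense set}
To deal with reparametrizations we use the map
\[
\Psi_f=\Big(n_f,\ K,\ \frac{dK\wedge dn_f}{dA_f}\Big):M\to\R^7 .
\]
It is determined by $N_f$, involves three derivatives of $f$, and satisfies $\Psi_{f\circ\gamma}=\Psi_f\circ\gamma$.

\begin{lemma}\label{psi}
If $f\in\cG$, then $\Psi_f$ is an immersion.
\end{lemma}
\begin{proof}
Where $K\ne0$, already $n_f$ is an immersion. Where $K=0$, choose graph coordinates with $F_{xx}=F_{xy}=0$. Then $\ker dn_f$ is spanned by $\partial_x$, and $K_x=F_{yy}F_{xxx}$. If this vanishes, the $x$-derivative of the second component of $dK\wedge dn_f/dA_f$ equals $-F_{yy}(F_{yy}F_{xxxx}-3F_{xxy}^2)$. This is nonzero by (G1) and (G2).
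\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (2) holds on all of $\cO$, by \eqref{polar} and \eqref{stable}. For part (1), associate with each $\cV\subset\cO$ the set
\[
\cE(\cV)=\{f\in\Imm:\ N_f=N_g\text{ for some }g\in\cV\text{ which is not of the form }\pm f+c\}.
\]
This construction commutes with the action of $\mathbf G$.

\smallskip
\noindent\textbf{Step 1.} \emph{Let $\cV\subset\cO$ be a convex open set on which \eqref{stable} holds uniformly for $s=4$. Then $\cE(\cV)$ is nowhere dense.}

Suppose that $\cE(\cV)$ is dense in an open set. Pick $f\in\cE(\cV)$ in this open set, with partner $g\in\cV$. Given a smooth $w$, we can find nonzero $t_j\to0$ and $w_j\to w$ such that $f_j=f+t_jw_j$ has a partner $g_j\in\cV$. Choose constants $c_j$ so that $h_j=(g_j-g-c_j)/t_j$ has mean zero. By \eqref{polar},
\[
L_{(g_j+g)/2}\,h_j=L_{(f_j+f)/2}\,w_j .
\]
By \eqref{stable}, the $h_j$ are bounded in $H^4$. In particular $dg_j\to dg$ in $H^3$. So a weak limit $h$ of the $h_j$ satisfies $L_gh=L_fw$. Proposition~\ref{range} gives $g=\pm f+c$, a contradiction.

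\smallskip
\noindent\textbf{Step 2.} \emph{Every $g_0\in\cO$ has a neighborhood $\cW\subset\cO$ such that $\cE(\mathbf G\cW)$ is nowhere dense.}

Let $\cV$ be a $C^k$-ball about $g_0$ to which Step 1 applies. Let $\cW$ be a $C^{k+4}$-ball about $g_0$, contained in the $C^k$-ball of half the radius, on which the maps $\Psi_g$ are uniformly immersive. Let $f$ range over any $C^{k+4}$-bounded open set $\mathcal N$ of uniformly immersive maps.

Suppose that $N_f=N_{Rg\circ\gamma}$, where $g\in\cW$, $R\in O(3)$ and $\gamma$ is a reparametrization. Then $\Psi_f$ and $\Psi_g\circ\gamma$ differ by an orthogonal transformation of $\R^7$. So $\gamma$ is uniformly bounded in $C^{k+1}$. Its Jacobian is bounded below because $\gamma^*dA_g=dA_f$, so $\gamma^{-1}$ is bounded as well.

By the Arzel\`a--Ascoli theorem, finitely many of these pairs $(R_i,\gamma_i)$ approximate all the others in $O(3)\times C^k$, as closely as we wish. Hence we can arrange that $R_i^{-1}R\,g\circ\gamma\circ\gamma_i^{-1}\in\cV$ for some $i$. Thus $\cE(\mathbf G\cW)\cap\mathcal N$ lies in finitely many $\mathbf G$-translates of $\cE(\cV)$. The sets $\mathcal N$ cover $\Imm$, so the assertion follows from Step 1.

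\smallskip
\noindent\textbf{Step 3.} Let $\mathcal B_1,\mathcal B_2,\dots$ be a countable base of nonempty open sets for $\cO$. Choose a nonempty open set $\cW_j\subset\mathcal B_j$ as in Step 2. Then choose a nonempty open set $\cW_j'\subset\cW_j$ that avoids the finitely many nowhere dense sets $\cE(\mathbf G\cW_i)$ with $i\le j$. The set
\[
\cU=\bigcup_j\mathbf G\cW_j'
\]
is open, dense and invariant. Suppose that $f\in\mathbf G\cW'_j$ and $g\in\mathbf G\cW_i'$ have the same SRNF, where we may assume $i\le j$. The set $\cE(\mathbf G\cW_i)$ is invariant and misses $\cW_j'$, so it does not contain $f$. Hence $g=\pm f+c$.
\end{proof}

\subsection{The SRNF distance between analytic shapes}
The area measure of $f$ is $\mu_f=(n_f)_\#dA_f$. By~\cite[Theorem 3.1]{hbk}, which extends the main theorem of~\cite{bhk}, the SRNF shape distance satisfies
\[
d([f],[g]):=\inf_\gamma\|q_f-q_{g\circ\gamma}\|_{L^2}=\operatorname{WFR}(\mu_f,\mu_g),
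\]
where $\gamma$ runs over the orientation preserving bi-Lipschitz maps. So it vanishes exactly when $\mu_f=\mu_g$.

Bleecker and Wilson~\cite{bw} showed that the Gauss map is stable for an open dense set of immersions. This means that its singularities are folds and cusps, and that the only multiple points of its curve of critical values are transverse crossings of two folds. We intersect $\cU$ with this invariant set and keep the name $\cU$.

\begin{theorem}\label{analytic}
Let $M=S^2$, and let $f,g\in\cU$ be real analytic. Suppose that some regular value of $n_f$ has exactly one preimage. If $d([f],[g])=0$, then $g\circ\gamma=\pm f+c$ for an orientation preserving analytic diffeomorphism $\gamma$ and some $c\in\R^3$.
\end{theorem}

\begin{remark}
The hypothesis on $n_f$ is open. It holds, for example, for every sufficiently $C^1$-small perturbation of the round sphere that leaves a given cap unchanged. Such a surface can have any number of negatively curved regions.
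\end{remark}

\begin{proof}[Proof of Theorem~\ref{analytic}]
We have $\mu_f=\mu_g$. Over the regular values this measure has density $\sum1/|K|$, summed over the preimages. The critical values are the points near which the density is unbounded, so they are the same for $f$ and $g$. At a simple fold value the density is unbounded only on the side with two more preimages. At a simple fold value, a crossing and a cusp value, the number of preimages exceeds the smallest neighboring number by $1$, $2$ and $0$ respectively.

It follows that $\#n_g^{-1}-\#n_f^{-1}$ is a constant $k$ on the whole sphere. Triangulate the sphere compatibly with the critical values and count the lifted cells. This gives $2k=\chi(M)-\chi(M)=0$.

So over some disc both Gauss maps have a single sheet. They have degree one, so $K>0$ on these sheets. Equality of the densities shows that $\gamma_0=n_g^{-1}\circ n_f$ satisfies $N_{g\circ\gamma_0}=N_f$ on an open set. Hence $\Psi_g\circ\gamma_0=\Psi_f$ there.

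By Lemma~\ref{psi}, $\Psi_f$ and $\Psi_g$ are analytic immersions. Consider the pairs $(x,y)\in M\times M$ at which they parametrize the same germ of a surface in $\R^7$. This set is closed by the identity theorem. Its local branches project diffeomorphically to each factor, so it is a covering of both factors. As $S^2$ is simply connected, the component containing the graph of $\gamma_0$ is the graph of an analytic diffeomorphism $\gamma$. By analyticity $N_{g\circ\gamma}=N_f$ everywhere, and Theorem~\ref{main} applies.
\end{proof}

\section{Conclusion}
Within an open dense set of smooth closed surfaces, the SRNF loses only translations and a sign, and it can be inverted locally in a stable way. Two surfaces in this set that have the same area measure, but are not related by a reparametrization, a translation and a sign, are never matched exactly by a smooth reparametrization. Their distance vanishes only as an infimum. For the analytic spheres of Theorem~\ref{analytic}, even this cannot happen.

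\noindent\textbf{Open Questions and Future Work:}
We have not shown that a generic surface is determined among \emph{all} smooth immersions. Since $\cO$ is covered by countably many sets $\cV$, Step 1 of the proof of Theorem~\ref{main} shows that a residual set of surfaces is determined among all competitors in $\cO$. A competitor with trapped asymptotic lines is outside the reach of our estimates.

We also do not know whether Theorem~\ref{analytic} holds without the hypothesis on the Gauss map, or in higher genus. Finally, we have not addressed existence. It remains open to describe exactly which smooth fields are SRNFs of closed non-convex surfaces.

\end{document}
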